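# Gomory Mixed Integer Cuts against Many Rivals on a Random Tableau: Beyond the 50% Law for K-Cuts

Claude

*Autonomous unpublished manuscript*

---

Cornuéjols, Li and Vandenbussche proved that a k-cut and the Gomory mixed integer cut (GMIC) are equally likely to have the better coefficient on a variable whose tableau entry is uniform modulo 1. We extend this comparison to any number of rival cuts, tableau rows and variables. The columns are independent and uniform modulo 1, and the rivals come from arbitrary nonnegative measurable valid functions chosen before the columns are drawn.

On a given variable, the GMIC is at least as strong as all of $r$ rivals with probability at least $1/(er)$. The best possible bound does not depend on the number of rows and is at most $1/(2r)$. On $n$ variables, the probability that some rival has all its coefficients strictly smaller than those of the GMIC is at most $\Phi((\ln r-n)/\sqrt n)+o(1)$, where $\Phi$ is the standard normal distribution function. For a fixed right-hand side, k-cuts attain this bound. We also show that the k-cuts with $2\le k\le K$ jointly imply the GMIC at the threshold $K=(1.46\ldots)^n$.

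(*Integer Programming; Gomory Mixed Integer Cut; K-cut; Valid Function; Continuous Frobenius Problem*)

---

## 1. Introduction

The mixed integer cut of Gomory [9] belongs to a large family. Gomory and Johnson [10] showed that cutting planes can be read off an LP tableau by applying a *valid function* to each column. It is natural to ask how often other members of this family improve on the Gomory mixed integer cut (GMIC).

Cornuéjols, Li and Vandenbussche [4] studied this question for k-cuts, which are the GMICs of integer multiples of a row. Their main result (Theorems 1 and 3 of [4]) concerns one variable whose entry is uniform modulo 1. On that variable, a k-cut beats the GMIC exactly as often as it loses, and both probabilities are $1/2$ when ties have probability zero. They also compared the GMIC with the cuts $2\le k\le K$ as a group. If the fractional part $f$ of the right-hand side satisfies $1/(K+1)\le f<1/K$, they found the probability that one of these cuts wins, and for $f\ge1/2$ they gave a partial description (Theorems 2 and 4 of [4]).

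Fischetti and Saturni [8] and Dash and Günlük [5] compared GMICs with general group cuts computationally. The latter found that, on many instances, no group cut from the tableau rows is violated once the GMICs have been added. Probabilistic comparisons of split cuts with other cuts in the two-row continuous model appear in [2, 6, 12].

The closest result on general valid functions is due to Basu, Conforti, Di Summa and Zambelli [1]. Using rearrangements and sumset inequalities, they proved that every measurable minimal valid function $\pi$ on a torus satisfies $\int\ln\pi\ge-1$, with equality for the GMIC. This is a statement about the distribution of one function. A variable-wise comparison depends on the joint distribution of the competing functions.

In this paper we remove four restrictions of [4]. The rival need not be a k-cut, it may use several rows, there may be many rivals, and the comparison may involve all the variables. We assume throughout that the columns are independent and uniform modulo 1. The rivals are given by nonnegative measurable valid functions that are fixed before the columns are drawn. The results are as follows.

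* Every rival obeys a weighted version of the 50% bound, which limits its wins on the variables where the GMIC coefficient is small (Theorem 1).
* Against any $r$ rivals, the GMIC is unbeaten on a given variable with probability at least $1/(er)$. This is tight within a factor $e/2$, and additional rows do not help the rivals. For the k-cuts with $2\le k\le K$, we find the exact probability for every $f$ (Theorem 2).
* To have a constant chance that one rival is strictly stronger on all $n$ variables, $e^{n-O(\sqrt n)}$ rivals are needed. For fixed $f$, the k-cuts achieve the best possible success probability up to $O(\ln n/\sqrt n)$ (Theorem 3).
* Exponentially many rivals are still needed if they may be combined after the columns are seen (Theorem 4). For k-cuts and fixed $f$, we find the exact exponent (Theorem 5).

The main step is a reduction from valid functions, in any number of rows, to subsets of $(0,1)$ in which no sum equals 1. A theorem of Bleichenbacher [3], published by Lenstra and Pomerance [13] in their work on primality testing, controls such sets. Section 2 contains the reduction. Section 3 treats one variable, Section 4 treats all variables together, and Section 5 discusses the mixed case.

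## 2. Gomory mixed integer cuts, k-cuts and valid functions

Consider $m\ge1$ rows of an LP tableau of a pure integer program,

$$x_B+\sum_{j=1}^n a^jx_j=b,\qquad x_B\in\mathbb Z^m,\quad x\in\mathbb Z^n_+ .$$

We regard $b$ and the columns $a^j$ as points of the torus $\mathbb T^m=\mathbb R^m/\mathbb Z^m$. Write $\{u\}$ for the fractional part of $u$, and assume that $f=\{b_1\}\in(0,1)$.

A measurable function $\pi:\mathbb T^m\to\mathbb R_+$ is *valid* if $\pi(c^1)+\dots+\pi(c^s)\ge1$ whenever $c^1+\dots+c^s=b$ in $\mathbb T^m$. Repetitions are allowed in all such sums. A valid function gives the cut

$$\sum_{j=1}^n\pi(a^j)x_j\ge1 .$$

It is *symmetric* if $\pi(a)+\pi(b-a)=1$ for all $a$. Minimal valid functions are symmetric [10].

For $0<\theta<1$, let

$$G_\theta(u)=\min\left\{\frac{\{u\}}{\theta},\ \frac{1-\{u\}}{1-\theta}\right\}.$$

Call a positive integer $k$ *admissible* if $kf\notin\mathbb Z$. Whenever we speak of k-cuts, $k$ is understood to be admissible. The *k-cut* from the first row is given by $\gamma_k(a)=G_{\{kf\}}(ka_1)$, and the GMIC by $\gamma=\gamma_1$. These functions are valid and symmetric.

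From now on $b$ is fixed, and $a,a^1,\dots,a^n$ are independent and uniform on $\mathbb T^m$. We put $t_j=\gamma(a^j)$. We write $E[X;A]$ for the expectation of $X$ times the indicator of $A$.

For $0<t<1$,

$$G_\theta(u)<t\iff u-i\in(-t(1-\theta),\,t\theta)\ \text{ for some } i\in\mathbb Z. \tag{1}$$

Hence $\gamma_k$ is uniform on $[0,1]$ whenever $a_1$ is uniform on an interval of length $1/k$. In particular $\gamma_k(a)$ is uniform on $[0,1]$.

The coordinate $a_1$ can be generated as follows. Choose a *side* $g\in\{f,f-1\}$ with probability $|g|$, choose $t$ uniformly in $(0,1)$, and set $a_1\equiv tg \pmod 1$. Then $\gamma(a)=t$.

Call a set $N\subseteq(0,1)$ *free* if it is open and no finite sum of its elements equals 1. For an integer $q\ge0$, let

$$N_q=\{t\in(0,1):\ (qt,(q+1)t)\text{ contains an integer}\}=\bigcup_{i=1}^q\Big(\frac i{q+1},\frac iq\Big).$$

This set is free. Indeed, if some of its elements summed to 1, the corresponding integers would have a sum in $(q,q+1)$. The set $N_0$ is empty, and $N_q$ has measure $1/2$ for $q\ge1$.

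LEMMA 1 (Bleichenbacher [3]; see [13] for the proof). *If $0<v\le1$ and $N\subseteq(0,v)$ is free, then $\int_N dt/t\le v$.* □

Granville, Koukoulopoulos and Matomäki [11] point out that the sets $N_q$ make Lemma 1 sharp as $q\to\infty$. These same sets describe where a k-cut wins. The next lemma is a compact form of the comparison tabulated in [4].

LEMMA 2. *Let $a_1\equiv tg$, where $g\in\{f,f-1\}$ and $0<t<1$. Then $\gamma_k(a)<\gamma(a)$ if and only if $t\in N_q$, where $q=\lfloor k|g|\rfloor$.*

PROOF. Let $\theta=\{kf\}$, and apply (1) with $u=ktg$. If $g=f$, then $u=(q+\theta)t$, and the condition in (1) reads $i\in(qt,(q+1)t)$. If $g=f-1$, then $u=-(q+1-\theta)t$, and it reads $-i\in(qt,(q+1)t)$. □

EXAMPLE 1. By Lemma 2, side $g$ contributes $|g|/2$ to the probability that $\gamma_k(a)<\gamma(a)$ if $k|g|>1$, and contributes nothing otherwise. For $k\ge2$, this probability is therefore $(1-f)/2$ if $kf<1$, it is $f/2$ if $k(1-f)<1$, and it is $1/2$ otherwise. These are the three values found in [4]. □

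Free sets also govern arbitrary valid functions.

LEMMA 3. *Let $\varphi:(0,1)\to\mathbb R_+$ be Borel measurable, and let $r\ge1$. Then*

$$\sup_{\pi_1,\dots,\pi_r\text{ valid}}E\big[\varphi(\gamma(a));\ \min_i\pi_i(a)<\gamma(a)\big]=\sup_{A_1,\dots,A_r\text{ free}}\ \int_{A_1\cup\dots\cup A_r}\varphi(t)\,dt. \tag{2}$$

*The left side is unchanged if the $\pi_i$ may depend only on $a_1$.*

PROOF. We first prove "$\le$". Let $W_i=\{c\in\mathbb T^m:\pi_i(c)<\gamma(c)\}$. By inner regularity and monotone convergence, it is enough to bound $E[\varphi(\gamma(a));a\in\bigcup_iC_i]$ for compact sets $C_i\subseteq W_i$.

We claim that $C_i$ has an open neighborhood $U_i$ that contains no points $c^1,\dots,c^s$ with

$$c^1+\dots+c^s=b,\qquad\gamma(c^1)+\dots+\gamma(c^s)=1. \tag{3}$$

The function $\gamma$ is continuous and is positive on $C_i$, so $\gamma\ge\delta>0$ on some neighborhood of $C_i$. In that neighborhood, (3) forces $s\le1/\delta$. If the claim failed, we could take solutions of (3) in shrinking neighborhoods and pass to a convergent subsequence with $s$ constant. The limit would be a solution of (3) in $C_i$. Then $\sum_l\pi_i(c^l)<1$, contrary to validity. This proves the claim. Put $U=\bigcup_iU_i$.

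Represent $b$ by $(f,b')$ with $b'\in\mathbb R^{m-1}$. For a side $g$ and $z\in\mathbb Z^{m-1}$, define

$$\ell_{g,z}(t)=t\,(g,\ b'+z)\bmod\mathbb Z^m .$$

This map is additive, $\ell_{g,z}(1)=b$, and $\gamma(\ell_{g,z}(t))=t$ for $0<t<1$. By the claim, each set $\{t\in(0,1):\ell_{g,z}(t)\in U_i\}$ is free. Denoting the right side of (2) by $\Sigma$, we get

$$\int_0^1\varphi(t)\,\mathbf 1_U(\ell_{g,z}(t))\,dt\le\Sigma. \tag{4}$$

Average (4) over $z\in\{1,\dots,L\}^{m-1}$, and let $L\to\infty$. For irrational $t$, the points $t(b'+z)$ become equidistributed in $\mathbb T^{m-1}$, by Weyl's theorem in each coordinate. Since $U$ is open, the lower limit of the average of $\mathbf 1_U(\ell_{g,z}(t))$ is at least the measure $w_g(t)$ of the slice $\{c'\in\mathbb T^{m-1}:(tg,c')\in U\}$. Fatou's lemma gives $\int_0^1\varphi w_g\le\Sigma$. (If $m=1$, this is (4) itself.) Therefore

$$E[\varphi(\gamma(a));a\in U]=\sum_g|g|\int_0^1\varphi(t)w_g(t)\,dt\le\Sigma .$$

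We now prove "$\ge$". Let $C$ be a compact subset of a free set. The set of finite sums of elements of $C$ is closed, because $C$ is bounded away from 0, and it does not contain 1. So there is an $\varepsilon\in(0,1)$ such that no such sum lies in $[1,1/(1-\varepsilon))$. Define

$$\pi(c)=(1-\varepsilon)\gamma(c)\ \text{ if }\gamma(c)\in C,\qquad\pi(c)=1\ \text{ otherwise}.$$

Suppose that $c^1+\dots+c^s=b$. If some $\gamma(c^l)\notin C$, then $\sum_l\pi(c^l)\ge1$. Otherwise $\sum_l\gamma(c^l)$ is a sum of elements of $C$ and is at least 1, so it is at least $1/(1-\varepsilon)$. Thus $\pi$ is valid. It depends only on the first coordinate, and $\pi<\gamma$ wherever $\gamma\in C$. Apply this construction to compact sets exhausting $A_1,\dots,A_r$. □

## 3. Comparing GMICs with other cuts on one variable

We use the notion of strength from [4].

DEFINITION 1. *The cut $\alpha x\ge1$ is strictly stronger on $x_j$ than the cut $\bar\alpha x\ge1$ if $\alpha_j<\bar\alpha_j$. It strictly dominates $\bar\alpha x\ge1$ if it is strictly stronger on every variable. The GMIC is unbeaten on $x_j$ by a group of cuts if none of them is strictly stronger on $x_j$.* □

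Part (i) of the next theorem follows at once from the symmetry condition of Gomory and Johnson. Part (ii) is the inequality that lets us handle many rivals.

THEOREM 1. *Let $\pi$ be a valid function on $\mathbb T^m$, and let $a$ be uniform on $\mathbb T^m$.*

*(i) We have $P(\pi(a)<\gamma(a))\le P(\pi(a)>\gamma(a))$, with equality if $\pi$ is symmetric. In particular, $P(\pi(a)<\gamma(a))\le1/2$.*

*(ii) For $0<v\le1$,*

$$E\Big[\frac1{\gamma(a)};\ \pi(a)<\gamma(a)<v\Big]\le v. \tag{5}$$

*For $\pi=\gamma_k$, the left side tends to $v$ as $k\to\infty$.*

PROOF. (i) Let $d=\pi-\gamma$. Then $d(a)+d(b-a)\ge0$, with equality if $\pi$ is symmetric. So the measure-preserving involution $a\mapsto b-a$ maps $\{d<0\}$ into $\{d>0\}$, and onto it in the symmetric case.

(ii) Apply Lemma 3 with $r=1$ and $\varphi(t)=\mathbf 1_{(0,v)}(t)/t$, and then apply Lemma 1. The last assertion follows from Lemma 2, because

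$$\int_{N_q\cap(0,v)}\frac{dt}t\ge\lfloor qv\rfloor\ln(1+1/q)\to v\qquad(q\to\infty).\qquad □$$

Part (i) alone would allow two rivals, between them, to beat the GMIC on almost every variable. Part (ii) shows that no finite group of rivals can do so. Let $\rho_r$ be the infimum of the measure of $(0,1)\setminus(A_1\cup\dots\cup A_r)$ over free sets $A_1,\dots,A_r$.

THEOREM 2. *Let the column of $x_j$ be uniform on $\mathbb T^m$.*

*(i) For every $m$ and $b$, the infimum over valid functions $\pi_1,\dots,\pi_r$ of the probability that the GMIC is unbeaten on $x_j$ equals $\rho_r$.*

*(ii) We have $\rho_1=1/2$ and, for every $r\ge1$,*

$$\frac1{er}\le\rho_r\le\frac1{2r}.$$

*(iii) If $K\ge2$ is admissible, the probability that the GMIC is unbeaten on $x_j$ by the k-cuts with $2\le k\le K$ is*

$$\frac f{\lceil Kf\rceil}+\frac{1-f}{\lceil K(1-f)\rceil}.$$

PROOF. (i) This is Lemma 3 with $\varphi=1$.

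(ii) Put $v=1/r$ and $c=v/e$. Let $\varphi(t)=\min\{1,c/t\}$ for $t<v$, and $\varphi(t)=0$ for $t\ge v$. Then $\int_0^1\varphi=c+c\ln(v/c)=2c$. Using first $\varphi\le1$, and then $\varphi(t)\le c/t$ together with (5), we obtain

$$P\big(\gamma(a)\le\min_i\pi_i(a)\big)\ge E[\varphi(\gamma(a))]-\sum_{i=1}^rE[\varphi(\gamma(a));\pi_i(a)<\gamma(a)]\ge2c-rcv=\frac1{er}.$$

For the upper bound, take the free sets $N_r,\dots,N_{2r-1}$. An irrational $t\in(0,1)$ lies in their union exactly when $(rt,2rt)$ contains an integer, and this holds whenever $t>1/(2r)$. Finally, $\rho_1\ge1/2$ by Theorem 1(i).

(iii) Fix a side $g$, and let $Q=\lceil K|g|\rceil$. As $k$ runs from 1 to $K$, the number $\lfloor k|g|\rfloor$ takes exactly the values $0,\dots,Q-1$. No value is lost by omitting an inadmissible $k$, since $k+1$ is then admissible and gives the same value. By Lemma 2, some k-cut wins at an irrational $t$ exactly when $(0,Qt)$ contains an integer, that is, when $t>1/Q$. So side $g$ contributes $|g|/Q$ to the probability that the GMIC is unbeaten. □

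For $f<1/K$, part (iii) says that some k-cut wins with probability $(K-1)(1-f)/K$, as in Theorem 2 of [4]. The upper bound in part (ii) is not always exact.

EXAMPLE 2. Up to finitely many points, the sets $N_{45},\dots,N_{59}$ leave uncovered the intervals $(0,\frac1{60})$, $(\frac1{45},\frac1{30})$ and $(\frac2{45},\frac1{20})$. Their total length is $\frac1{30}$. The set $N_{20}$ covers the part $(\frac1{21},\frac1{20})$ of the last interval. Hence $\rho_{16}\le\frac{13}{420}<\frac1{32}$. □

## 4. Comparing GMICs with other cuts on all variables

By Example 1, a k-cut with $k$ large strictly dominates the GMIC with probability $2^{-n}$. This suggests that about $2^n$ rivals should suffice to find one that does. In fact about $e^n$ are needed, whatever valid functions are used. The constant $e$ is the geometric mean of $1/\gamma$, as in [1].

THEOREM 3. *Let $n\ge2$, and let the $n$ columns be independent and uniform on $\mathbb T^m$.*

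*(i) For any fixed valid functions $\pi_1,\dots,\pi_r$, the probability that one of their cuts strictly dominates the GMIC is at most*

$$\Phi\Big(\frac{\ln r-n}{\sqrt n}\Big)+O\Big(\frac{\ln n}{\sqrt n}\Big).$$

*The implied constant is absolute.*

*(ii) For $K\ge2$, the probability that some k-cut with $2\le k\le K$ strictly dominates the GMIC equals*

$$\Phi\Big(\frac{\ln K-n}{\sqrt n}\Big)+O\Big(\frac{\ln n}{\sqrt n}\Big).$$

*The implied constant depends only on $f$.*

For part (ii) we need many k-cuts that are almost pairwise independent. Put $M=n^4$, and divide $[0,1)$ into $M$ equal intervals. The *cell* of column $j$ is the interval containing $\{a^j_1\}$. Let $u_j$ be the infimum of $G_f$ on this cell. Then

$$t_j-\frac1{M\min\{f,1-f\}}\le u_j\le t_j. \tag{6}$$

Round the coefficients of the k-cut upward by setting $s^k_j=\lceil M\gamma_k(a^j)\rceil/M$. Almost surely, the vector $s^k$ lies in the grid $\Gamma=\{1/M,2/M,\dots,1\}^n$.

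LEMMA 4. *Let $n$ be sufficiently large and $K\ge n^{140}$. There is a set $S\subseteq[2,K]$ of admissible integers, with $|S|\ge K/n^{140}$, that has the following property. Condition on the cells of all columns, and let $F:\Gamma\to[0,1]$ have average $\bar F>0$ over $\Gamma$. Then*

$$E\Big[\Big(\frac1{|S|\bar F}\sum_{k\in S}F(s^k)-1\Big)^2\Big]=O\Big(\frac1{|S|\bar F}+n^{-10}\Big), \tag{7}$$

*with an absolute implied constant. The function $F$ may depend on the cells.*

PROOF. Let $H=n^{46}$. Say that $k$ and $l$ *conflict* if $|hk-h'l|<H$ for some integers $1\le h,h'\le H$. Each $k$ conflicts with at most $2H^3$ integers, itself included. Of two consecutive integers at least one is admissible, so $[H,K]$ contains at least $K/4$ admissible integers. A greedy choice among them gives a set $S$ with no conflict between distinct elements and with $|S|\ge K/(8H^3)\ge2K/n^{140}$.

Let $k\ne l$ be in $S$, let $A$ and $B$ be arcs of $\mathbb T^1$, and let $J\subseteq[0,1]$ be an interval. We claim that

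$$\int_J\mathbf 1_A(kx)\mathbf 1_B(lx)\,dx=|J||A||B|+O(H^{-1/2}). \tag{8}$$

For $h\ne0$, the $h$th Fourier coefficient of the indicator of an arc has modulus at most $1/|h|$. Truncating the Fourier series at $|h|\le H$ therefore causes an $L^2$ error $O(H^{-1/2})$. Multiplication by $k$ or $l$ preserves measure on $\mathbb T^1$. By the Cauchy–Schwarz inequality, truncating both indicators changes the integral by $O(H^{-1/2})$.

In the product of the truncated series, the term $(h,h')=(0,0)$ contributes $|J||A||B|$. Every other term has a frequency $hk+h'l$ of absolute value at least $H$. These terms contribute $O((\ln H)^2/H)$ in total. This proves (8).

Each set $\{(i-1)/M<G_\theta\le i/M\}$, $1\le i\le M$, consists of at most two arcs of total length $1/M$. By (8), given its cell, the pair $(s^k_j,s^l_j)$ takes each of its $M^2$ values with probability

$$M^{-2}\big(1+O(M^3H^{-1/2})\big)=M^{-2}\big(1+O(n^{-11})\big).$$

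The columns are conditionally independent, so $(s^k,s^l)$ takes each value in $\Gamma^2$ with probability $M^{-2n}(1+O(n^{-10}))$. Consequently

$$E[F(s^k)]=\bar F\,(1+O(n^{-10})),\qquad E[F(s^k)F(s^l)]=\bar F^2(1+O(n^{-10})),$$

and $E[F(s^k)^2]=O(\bar F)$. Expanding the square gives (7). □

PROOF OF THEOREM 3. Let $V=t_1\cdots t_n$. The variable $-\ln V$ is a sum of $n$ independent exponential variables with mean and variance 1. By the Berry–Esseen theorem, uniformly in $w>0$,

$$P(V\ge1/w)=\Phi\Big(\frac{\ln w-n}{\sqrt n}\Big)+O(n^{-1/2}). \tag{9}$$

(i) Define

$$X_i=\prod_{j=1}^n\frac{\mathbf 1\{\pi_i(a^j)<t_j\}}{t_j}.$$

Independence and (5) with $v=1$ give $E[X_i]\le1$. If the $i$th cut strictly dominates the GMIC and $V<1/(rn)$, then $X_i>rn$. By Markov's inequality, this has probability at most $1/(rn)$. The probability in question is thus at most $P(V\ge1/(rn))+1/n$. Now use (9) and the fact that $\Phi$ is Lipschitz.

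(ii) The upper bound follows from (i). For the lower bound, we may assume that $n$ is large in terms of $f$. By (9), it suffices to show that the probability is at least

$$P(V\ge2n^{141}/K)-O(1/n).$$

This is trivial if $K<n^{140}$. Otherwise take $S$ from Lemma 4, and let $F$ be the indicator of $\{s\in\Gamma:s_j<u_j\text{ for all }j\}$. If $F(s^k)=1$, then the k-cut strictly dominates the GMIC.

With probability at least $1-1/n$, all $t_j\ge n^{-2}$. In that case (6) gives

$$\bar F\ge\prod_j(u_j-1/M)\ge V\big(1-O(n^{-2})\big)^n\ge V/2 .$$

So the event $\{|S|\bar F\ge n\}$ has probability at least $P(V\ge2n^{141}/K)-1/n$. This event is determined by the cells. On it, (7) shows that the conditional probability of $\sum_{k\in S}F(s^k)=0$ is $O(1/n)$. □

A group of cuts can imply the GMIC although no single member dominates it. We therefore allow convex combinations of the rivals, with weights chosen after the columns are known.

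THEOREM 4. *Let the $n$ columns be independent and uniform on $\mathbb T^m$, and let $\pi_1,\dots,\pi_r$ be fixed valid functions. With probability at least $1-(r+1)e^{-n/500}$, some $x\ge0$ satisfies all $r$ cuts and satisfies the GMIC with equality. In that case no convex combination of the $r$ cuts strictly dominates the GMIC.*

PROOF. Choose a side $g$ with $|g|\ge1/2$, and put $v=1/20$. Let $B$ be the set of $c\in\mathbb T^m$ with $c_1\equiv tg$ for some $t\in(0,v]$. Let $J=\{j:a^j\in B\}$. The set $J$ is empty with probability at most $(39/40)^n\le e^{-n/500}$. If it is nonempty, let $x$ be its incidence vector divided by $\sum_{j\in J}t_j$. This point satisfies the GMIC with equality. It remains to prove that, for a valid $\pi$ and $d=\pi-\gamma$,

$$P\Big(\sum_{j\in J}d(a^j)<0\Big)\le e^{-n/500}. \tag{10}$$

Let $\beta=\sup_B(-d/\gamma)$. We have $\beta\le1$, since $\pi\ge0$. If $\beta\le0$, then (10) is trivial. Otherwise choose $c^0\in B$ with $d(c^0)\le-0.98\beta t_0$, where $t_0=\gamma(c^0)$. Since $0<t_0\le v$, there is a positive integer $s$ such that $\tau=1-st_0\in(v/2,3v/2]$.

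Let $B'$ consist of the points $c\in B$ with $\gamma(c)\in(0,\tau)\cap(\tau-v,v)$. This interval has length at least $v/2$ and is invariant under $t\mapsto\tau-t$. So $c\mapsto c^*=b-sc^0-c$ is a measure-preserving involution of $B'$, and $\gamma(c)+\gamma(c^*)+st_0=1$. Validity of $\pi$ gives

$$d(c)+d(c^*)\ge-s\,d(c^0)\ge0.98\beta(1-\tau)\ge0.9\beta .$$

Thus $d\ge0.45\beta$ on at least half of $B'$, and hence on a subset of $B$ of measure at least $|g|v/4=|g|/80$.

Let $Y=d/\beta$ on $B$ and $Y=0$ elsewhere. Since $Y\ge-\gamma$ on $B$,

$$E[e^{-2Y(a)}]-1\le|g|\left(\int_0^{1/20}(e^{2t}-1)\,dt-\frac{1-e^{-0.9}}{80}\right)\le|g|\,(0.0026-0.0074)\le-\frac1{500}.$$

Markov's inequality applied to $\prod_je^{-2Y(a^j)}$ gives (10). □

For k-cuts the exact exponent can be found. Define

$$\alpha^*=\frac12\int_0^\infty\Big(\frac1y-\frac1{e^y-1}\Big)^2dy=0.380\ldots,\qquad e^{\alpha^*}=1.46\ldots$$

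Dyer, Füredi and McDiarmid [7] showed that about $e^{2\alpha^*n}$ independent uniform points are needed for their convex hull to fill most of the $n$-cube. We borrow their large-deviation approach. Our points are not independent, since all k-cuts are determined by a single row, and Lemma 4 takes the place of independence.

THEOREM 5. *Fix $f$ and $\alpha>0$. Let the $n$ columns be independent and uniform. The following statements hold with probability tending to 1 as $n\to\infty$.*

*(i) If $\alpha<\alpha^*$ and $K\le e^{\alpha n}$, then some $x\ge0$ satisfies all k-cuts with $2\le k\le K$ and violates the GMIC.*

*(ii) If $\alpha>\alpha^*$ and $K\ge e^{\alpha n}$, then a convex combination of the k-cuts with $2\le k\le K$ strictly dominates the GMIC.*

PROOF. For $y\ge0$, let $\Lambda(y)=\ln\int_0^1e^{-ys}ds$ and $h(y,t)=-yt-\Lambda(y)$. The density $p_y(s)=e^{-ys-\Lambda(y)}$ on $[0,1]$ has mean

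$$\sigma(y)=-\Lambda'(y)=\frac1y-\frac1{e^y-1},$$

which decreases strictly and continuously from $\sigma(0)=1/2$ to 0. The function $h$ is concave in $y$, with $h(0,t)=0$ and $\partial h/\partial y=\sigma(y)-t$. For $t>0$, it is maximized at the point $y^*(t)$ defined by $\sigma(y^*(t))=\min\{t,1/2\}$. The maximum is

$$I(t)=\int_0^\infty\max\{\sigma(y)-t,0\}\,dy .$$

Hence $I$ is nonincreasing and $\int_0^1I(t)\,dt=\alpha^*$. Also $\int_0^1p_y\ln p_y=I(t)$ for $y=y^*(t)$.

(i) Choose $\varepsilon>0$ with $\alpha+2\varepsilon<\alpha^*$. There is a positive, continuous, strictly decreasing function $y$ on $[0,1]$ such that

$$\int_0^1h(y(t),t)\,dt>\alpha+2\varepsilon .$$

To obtain it, truncate $y^*$ at a large constant, using monotone convergence, and add a small positive multiple of $2-t$. Put $y_j=y(t_j)$. We show that, with probability tending to 1,

$$\sum_jy_j\gamma_k(a^j)>\sum_jy_jt_j\quad\text{for all admissible }k\text{ with }2\le k\le K. \tag{11}$$

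A suitable multiple of $(y_1,\dots,y_n)$ is then the required point.

On each interval $[i/k,(i+1)/k]$, the function $\gamma_k$ is uniformly distributed, while $\gamma$ varies by $O(1/k)$. By uniform continuity, there is a $k_0$, independent of $n$, such that

$$E\big[e^{-y(\gamma(a))\gamma_k(a)-\Lambda(y(\gamma(a)))}\big]\le e^\varepsilon\qquad(k\ge k_0).$$

For such $k$, the variable $Z_k=\prod_je^{-y_j\gamma_k(a^j)-\Lambda(y_j)}$ has mean at most $e^{\varepsilon n}$. By the law of large numbers, $\sum_jh(y_j,t_j)\ge(\alpha+2\varepsilon)n$ with probability tending to 1. On that event, the failure of (11) for $k$ implies $Z_k\ge e^{(\alpha+2\varepsilon)n}$. By Markov's inequality, the probability that $Z_k$ is this large for some $k_0\le k\le K$ is at most $e^{-\varepsilon n}$.

Now let $2\le k<k_0$, and let $\Psi$ be an antiderivative of $y$. As $\Psi$ is strictly concave,

$$y(\gamma)(\gamma_k-\gamma)\ge\Psi(\gamma_k)-\Psi(\gamma),$$

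with strict inequality wherever $\gamma_k\ne\gamma$. That set has positive measure by Example 1. The right side has mean zero, since $\gamma_k(a)$ and $\gamma(a)$ are both uniform. So the left side has positive mean, and the law of large numbers gives (11) for these finitely many $k$.

(ii) Choose $\varepsilon\in(0,1/4)$ so that $\beta=\alpha^*/(1-2\varepsilon)+2\varepsilon<\alpha$. With probability tending to 1, the cells satisfy

$$u_j\ge n^{-2}/2\ \text{ for all }j,\qquad\sum_jI((1-\varepsilon)u_j)\le(\beta-\varepsilon)n. \tag{12}$$

Indeed, all $t_j\ge n^{-2}$ with probability at least $1-1/n$. For large $n$, (6) then gives $u_j\ge(1-\varepsilon)t_j$, and so $I((1-\varepsilon)u_j)\le I((1-2\varepsilon)t_j)$. The last variable has mean at most $\alpha^*/(1-2\varepsilon)$, and the law of large numbers applies. Condition on cells that satisfy (12). The estimates below are uniform over such cells.

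Let $P_j$ be the distribution obtained by sampling from $p_y$, with $y=y^*((1-\varepsilon)u_j)$, and rounding up to a multiple of $1/M$. Its mean is at most $(1-\varepsilon)u_j+1/M$. Put $L_j=MP_j$, and put $L(s)=\prod_jL_j(s_j)$ for $s\in\Gamma$. Thus $L$ is the density of $P^*=P_1\times\dots\times P_n$ with respect to the uniform distribution on $\Gamma$.

The values of $L_j$ are averages of $p_y$ over intervals of length $1/M$. By Jensen's inequality, the mean of $\ln L_j$ under $P_j$ is at most $I((1-\varepsilon)u_j)$. Its second moment is at most $(\ln M)^2+1$, because $L_j\le M$ and $w(\ln w)^2\le1$ for $0<w\le1$. Chebyshev's inequality and (12) now give

$$P^*(L\le e^{\beta n})=1-o(1).$$

Define functions from $\Gamma$ to $[0,1]$ by

$$F_0(s)=e^{-\beta n}L(s)\,\mathbf 1\{L(s)\le e^{\beta n}\},\qquad F_j(s)=s_jF_0(s)\quad(1\le j\le n).$$

Their averages satisfy

$$\bar F_0=(1-o(1))e^{-\beta n},\qquad\bar F_0/M\le\bar F_j\le e^{-\beta n}\big((1-\varepsilon)u_j+1/M\big).$$

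Take $S$ from Lemma 4. Since $\beta<\alpha$, the right side of (7) is $O(n^{-10})$ for each of these $n+1$ functions. With conditional probability $1-O(n^{-7})$, we therefore have

$$\Big|\frac1{|S|\bar F_j}\sum_{k\in S}F_j(s^k)-1\Big|\le\frac1n\qquad(0\le j\le n).$$

Give the k-cut the weight $\lambda_k=F_0(s^k)/\sum_{l\in S}F_0(s^l)$. For large $n$ and every $j$,

$$\sum_{k\in S}\lambda_k\gamma_k(a^j)\le\sum_{k\in S}\lambda_ks^k_j\le(1+o(1))\big((1-\varepsilon)u_j+1/M\big)<u_j\le t_j.\qquad □$$

## 5. Extension to the mixed case

Suppose that the rows also contain nonbasic continuous variables. A cut is then generated by a pair of functions, one for the integer columns and one for the continuous columns. Assume, as before, that the first function is nonnegative and measurable. Setting the continuous variables to zero shows that it is valid in the sense of Section 2. Hence Theorem 1, the lower bound of Theorem 2, Theorem 3(i) and Theorem 4 apply to the integer variables of a mixed tableau. In Theorem 4, the point $x$ is extended by zeros. No assumption on the continuous columns is needed.

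The domination statements for k-cuts, Theorems 3(ii) and 5(ii), are specific to the pure case. The reason was observed in [4]. A continuous variable with entry $w>0$ in the first row has coefficient $kw/\{kf\}\ge w/f$ in the k-cut. If $w<0$, its coefficient is $k|w|/\{k(1-f)\}\ge|w|/(1-f)$. For $k\ge2$, at least one of these two inequalities is strict. Thus, if continuous entries of both signs occur, no finite group of k-cuts with $k\ge2$ implies the GMIC on the nonnegative orthant.

Two constants remain undetermined, even in the pure case. The first is $\rho_r$ for $r\ge2$, which Theorem 2 reduces to a covering problem on an interval. The second is the best exponent in Theorem 4 for general valid functions. By Theorems 4 and 5, it lies between $1/500$ and $\alpha^*$.
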